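# THE COMPLEXITY OF SERVICE RATE CONTROL UNDER A WAITING TIME CONSTRAINT

Claude

*Autonomous unpublished manuscript*

A discrete-time queue has Bernoulli arrivals and one server, who works in order of arrival and buys a service rate from a finite list in each slot. The average cost of service is to be minimized, subject to a bound on the proportion of customers who wait at least $L$ slots. Suppose that the list of rates is part of the input, $L$ is written in unary, and the other numbers are written in binary. We prove that it is #P-hard to compute the optimal cost to a requested number of digits, or to identify the optimal decision when one customer has just begun to wait. Under the exponential time hypothesis, both tasks require time exponential in $L$. We also give two algorithms for the case in which the load at the slowest rate is at most a fixed $\rho<1$ and the constraint is strictly feasible. The first computes the optimal cost in time $2^L$ times a polynomial. The second is randomized. It finds a policy with additive error $\eta$ per customer, in both the normalized cost and the constraint, in an expected number of operations linear in $L$ and polynomial in $1/\eta$.

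## 1. INTRODUCTION

Consider a single-server queue whose speed can be changed at a price. A constraint on the mean queue length leads to a dynamic program with a one-dimensional state. A constraint such as "95% of customers wait fewer than $L$ slots" leads to a program that records how long each customer has waited. Sennott [16, Sect. 7] formulated the second problem, computed policies for $L=3$, and closed by calling for methods that need less computation. Her state space contains $2^L$ patterns of waiting times. We ask whether an algorithm must pay this factor.

The model is that of [16]. In each slot a customer arrives with probability $p>0$, independently of the past. A busy server chooses one of the rates $0<a_0<a_1<\dots<a_M<1$. Rate $a$ costs $C(a)>0$ and completes the current service with probability $a$. At the end of a slot, a free server *admits* the oldest remaining customer, who may have just arrived. A customer who arrived in slot $s$ has *age* $t-s$ at the beginning of slot $t$.

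The state is $*$ when the system is empty. Otherwise it is the list $x=(u_1,\dots,u_n)$ of ages of the waiting customers, oldest first. Ages above $L$ are not distinguished. Thus $\varnothing$ is the state with one customer in service and nobody waiting, and $(1)$ is the state with a single waiting customer of age 1. Let $|x|$ be the number in the system.

A customer who reaches age $L$ while waiting is *late*. Put $D(x)=1$ if some $u_i$ equals $L$, and $D(x)=0$ otherwise. For a policy $\theta$, possibly randomized and history dependent, with states $X_t$ and rates $A_t$, let

$$G_\theta=\limsup_{m\to\infty}\frac1m E_\theta\sum_{t<m}C(A_t),\qquad K_\theta=\limsup_{m\to\infty}\frac1m E_\theta\sum_{t<m}D(X_t). \tag{1.1}$$

The system starts empty, and an empty system costs nothing. The proportion of late customers is $K_\theta/p$. The *constrained optimization problem* (COP) is to attain

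$$G(K)=\inf\{G_\theta:K_\theta\le K\}. \tag{1.2}$$

Serving at the fastest rate minimizes every wait. By [16, Prop. 7.1], the least value of $K_\theta$ is therefore

$$K_{\min}=\frac{p^2}{a_M}\left(\frac{1-a_M}{1-p}\right)^L,$$

provided $p<a_M$. Fix $\rho\in(0,1)$. All instances in this article satisfy the following condition.

ASSUMPTION (S): *We have $p\le\rho a_0$ and $K>K_{\min}$.*

Under every policy the queue is then dominated by a stable queue with rate $a_0$. In particular, $G(K)$ would be the same for any initial state.

DEFINITION 1.1: *An instance lists $L$ in unary and the rational numbers $p,K,a_j,C(a_j)$ in binary.*

(i) *VALUE is the following problem. Given an instance and an integer $b$ in unary, compute $G(K)$ to within $2^{-b}$.*

(ii) *ACTION is the following problem. Given a rate $a$ and an instance in which exactly one randomized stationary policy solves COP, decide whether that policy uses $a$ with positive probability in state $(1)$.*

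Our main result, Theorem 5.1, is that both problems are #P-hard, and that under the exponential time hypothesis their cost must grow exponentially in $L$. The hard instances have polynomially many rates and an exponentially small arrival probability.

The proof has three parts. Section 2 constructs a policy whose lateness rate counts the solutions of a Boolean formula. That policy uses the rates 0 and 1 and has no reason to be optimal. Section 3 shows that, in light traffic, the lateness rate is very close to a polynomial of low degree in the service rates. Section 4 chooses costs under which the optimal policy distinguishes the same classes of states as the counting policy. Section 5 then extrapolates from optimal policies to the counting policy.

Section 6 solves VALUE in time $2^L$ times a polynomial, so the lower bound has the right exponential order. Section 7 shows that an additive tolerance in both cost and constraint reduces the dependence on $L$ to linear, for a randomized algorithm.

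Constrained dynamic programs are treated in Altman [1]. We use the Lagrange multiplier method of Beutler and Ross [3] and Sennott [15,16]. For service rate control with holding costs, Stidham and Weber [17] prove monotonicity of optimal policies, and George and Harrison [6] give an efficient computational method. Gans and Zhou [5] study service level constraints in a routing problem, and Koole et al. [9] model queues through the waiting time of the first customer in line.

The closest hardness result we know is that of Papadimitriou and Tsitsiklis [10], who prove that the control of closed multiclass networks is EXP-complete. Their input includes the network. Pla et al. [11,12] prove hardness of planning with transition look-ahead and give an approximation scheme for fixed look-ahead depth. Their input includes an arbitrary transition structure. Halman et al. [7] pair #P-hardness with an approximation scheme for a finite horizon inventory problem with time-dependent data. We know of no earlier hardness theorem for a stationary queue with one server, one class, and memoryless arrivals and services.

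Several of our tools are borrowed. The use of a queue as a tape goes back to Post [13], reduction by interpolation to Valiant [18], and light traffic expansions are developed in Reiman and Simon [14]. The score in Section 4 was suggested by the "difference reasoning" of [16]. The estimator in Section 7 adapts the multilevel Picard method of E et al. [4], which Beck et al. [2] applied to Bellman equations. The exponent in the running time of [2, Thm. 1.1] depends on the discount factor and the number of actions. We pass to arrival epochs and use a maximal inequality to obtain an exponent that depends only on $\rho$.

## 2. A POLICY THAT COUNTS SATISFYING ASSIGNMENTS

In Sections 2–5, $\Phi$ is a 3-CNF formula with $v$ variables and no repeated clauses, and $\#\Phi$ is its number of satisfying assignments. We assume that $v$ is sufficiently large. Constants in $O(\cdot)$ are absolute.

We first express $\Phi$ as a recursion with a short window.

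LEMMA 2.1: *In polynomial time one can construct*

- *integers $\ell=O(\log v)$, $r=O(v)$, and $I=v^{O(1)}$, with $\ell\ge3$ and $r\ge\max\{v,\ell+3\}$;*
- *sets $\Sigma_1=\{2\},\Sigma_2,\dots,\Sigma_r\subset\{0,1,2\}$, each a singleton or $\{0,1\}$;*
- *a table $f:\{0,1,2\}^\ell\to\{0,1,2,\mathrm{accept},\mathrm{reject}\}$,*

*with the following properties. For each seed $(w_1,\dots,w_r)\in\prod_j\Sigma_j$, the recursion*

$$w_{i+r}=f(w_i,\dots,w_{i+\ell-1}) \tag{2.1}$$

*produces a symbol in $\{0,1,2\}$ for $1\le i<I$ and a verdict for $i=I$. Every $\ell$ consecutive symbols include a 2. Exactly $\#\Phi$ seeds are accepted.*

PROOF: Divide the variables into $m=O(v/\log v)$ groups of at most $\lceil\log_2v\rceil$ each. We define a sequence of records. Record 0 is a fixed filler. For $1\le j\le m$, record $j$ holds the number $j$ and truth values for group $j$. Record $m$ also holds a token, consisting of a step counter and two flags.

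For $j\ge1$, record $j+m$ copies the group number and truth values of record $j$. If record $j+1$ holds the token, then the token inspects the group in that record and passes to record $j+m$. The token thus inspects groups $m,m-1,\dots,1$ cyclically. During its $c$th round, one flag notes whether clause $c$ has been satisfied. The other notes whether all earlier clauses were. After one round per clause, the token holds the value of $\Phi$.

Write each record as the symbol 2 followed by $B-1$ bits, where $B=O(\log v)$ and each truth value occupies one bit. Let $r=(m+1)B$ and $\ell=3B$. The seeds are the possible records $0,\dots,m$.

If position $i$ lies in record $j-1$, then the window in (2.1) contains records $j$ and $j+1$, and its 2s locate $i$ within its record. The window therefore determines the symbol in position $i+r$, which lies in record $j+m$. Let $f$ return this symbol, unless record $j+1$ holds the finished token, in which case $f$ returns the verdict. Let $f$ reject malformed windows. The table has $3^\ell=v^{O(1)}$ entries. ■

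Now set

$$L=8r+6,\qquad N=I+r+1,\qquad \varepsilon=8^{-L},\qquad \alpha=\varepsilon^{4L}. \tag{2.2}$$

A state is *timely* if $n\ge1$ and $u_1<L$. Let $\mathcal P$ be the class of stationary policies that use arbitrary rates in $[0,1]$ in timely states, and rate $\alpha$ in all other nonempty states.

Each seed defines a *script* of arrivals and admissions:

- Customer 0 arrives in slot $-2r$.
- Customer $j$ arrives in slot $5j+w_j$, for $1\le j<I+r$.
- Customer $i$ is admitted at the end of slot $5(i+r)+4$, for $0\le i<I$.

The script has $N-1$ customers. It ends at the beginning of slot $5(I+r)$, with $r$ of them waiting. We call slots $5j,\dots,5j+4$ *frame* $j$.

For $i\ge1$, customer $i$ heads the line during frame $i+r$. At the beginning of slot $5(i+r)+k$, the first $\ell$ ages are

$$u_j=5r+k-5(j-1)-y_j,\qquad 1\le j\le\ell, \tag{2.3}$$

where $y=(w_i,\dots,w_{i+\ell-1})$. Any state has at most one representation (2.3) with $k$ an integer and $y\in\{0,1,2\}^\ell$ containing a 2, because $\min_j\{u_j+5(j-1)\}=5r+k-2$.

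The *signature* of a state consists of $n$ and the first $\min\{n,\ell\}$ ages. Let $W$ be the set of timely states satisfying one of the following conditions.

(W1) The signature occurs in some script at the beginning of a slot $t$ with $-2r<t\le5r+3$.

(W2) The state has a representation (2.3) with $k\ge0$ and $y$ containing a 2. In addition, either $f(y)$ is a symbol, $k\le3$, and $n=r+\mathbf 1\{f(y)<k\}$, or $f(y)=\mathrm{accept}$ and $n=r$.

(W3) We have $u_1>7r+4$.

The *test policy* is the member of $\mathcal P$ that uses rate 0 on $W$ and rate 1 on the other timely states.

Under (W1), either $n=1$ and $u_1\le2r+7$, or $n\ge2$ and $u_1-u_2=2r+7$. Under (W2), we have $n\ge r$, $3\le u_1-u_2\le7$, and $u_1\ge5r-2$.

LEMMA 2.2: *Under the test policy, a busy period with at most $N$ customers contains a late customer if and only if its second customer has to wait and its arrivals after the first are exactly those of an accepting script, shifted in time.*

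PROOF: While the arrivals follow a script, (W1) and (W2) produce exactly the scripted admissions. If an accepting script ends and nobody else arrives, then (W2) and (W3) withhold service until a customer is late. This proves sufficiency.

Call a customer a *leader* when it is alone in the waiting line and has age at most $2r+7$. Shift time so that it arrived in slot $-2r$. We claim that, unless the arrivals go on to complete an accepting script, the system reaches $\varnothing$ or a new leader before anyone is late.

The claim gives necessity. A busy period starts in $\varnothing$, and a waiting line can form from $\varnothing$ only through a leader. Lateness therefore requires the $N-1$ customers of an accepting script in addition to the first customer.

To prove the claim, we first show that some customer $i$ is admitted *early*, in a slot $t\le5(i+r)+3$. If a rejecting script is completed, this happens with $i=I$ and $t=5(I+r)$. Otherwise, let $t-1$ be the first slot after which the arrivals agree with no script. The discrepancy is an arrival that is too soon, a second arrival in a frame, or the absence of an arrival in the last permitted slot. There are two cases at the beginning of slot $t$.

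- If customer 0 heads the line, then no script has the present value of $n$ at time $t$. Since $u_1$ determines $t$, (W1) fails.
- If another customer heads the line, then (2.3) holds for the scripted window, but $n$ is wrong. Hence (W2) fails.

The other conditions fail by the observations preceding the lemma and the bound $u_1\le7r+4$. Service is therefore completed in slot $t$. If $t$ is a scripted admission slot, then the discrepancy was an extra arrival. The next slot has $k=0$ and $n\ge r+1$, so it gives an early admission, and we rename it $t$. In all cases, at the beginning of slot $t$ we have $n\le r+2$, and at most the last two waiting customers are unscripted.

If $n=1$ in slot $t$, the next state is $\varnothing$ or $(1)$, as required. Suppose $n\ge2$. We show that service is completed in every slot until $n=1$. During a run of completions, neither $n$ nor $u_1$ increases. Thus (W3) cannot hold and nobody is late.

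In slot $t$, the youngest customer has age at most 10, and successive customers behind the head arrived at most 10 slots apart. While the run lasts, that youngest customer and all later arrivals have ages at most $r+12<2r+7$. So a gap $u_1-u_2=2r+7$ cannot appear, and (W1) fails as long as $n\ge2$.

Condition (W2) can arise only if $n\ge r$ in slot $t$. In that case customers $i+1,\dots,i+\ell$ are scripted, since $r\ge\ell+3$. In slot $t+1$ their ages satisfy (2.3) with

$$k=t+1-5(i+1+r)\le-1.$$

From slot $t+2$ on, we have $u_1\le t+2-5(i+2)\le5r-5$. Hence (W2) also fails throughout the run.

The run ends with one waiting customer of age at most $r+12$. This is a new leader. ■

## 3. LATENESS IN LIGHT TRAFFIC

Put $\kappa=16p/\alpha$, and assume in this section that $\kappa\le1/2$.

LEMMA 3.1: *The following hold.*

(i) *Let $\theta_z\in\mathcal P$, $0\le z\le1$, have rates that are affine in $z$. There is a polynomial $P$ of degree at most $N^2L$ such that $|K_{\theta_z}/p-P(z)|\le3\kappa^N$ on $[0,1]$.*

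(ii) *If $\theta\in\mathcal P$ uses rate $\theta(u)$ in state $(u)$, then*

$$\frac{K_\theta}{p}=\frac{p(1-\alpha)}{\alpha}\prod_{u=1}^{L-1}(1-\theta(u))+O(\kappa^2). \tag{3.1}$$

(iii) *If $\theta$ is the test policy, then*

$$\frac{K_\theta}{p}=\#\Phi\,\frac{rp^{N-1}}{\alpha}\bigl(1+O(\alpha L+N\kappa)\bigr)+O(\kappa^N). \tag{3.2}$$

PROOF: Let a busy period have $Y$ customers, of whom $Z$ are late. Call a slot an *event* if it contains an arrival or a completion. After $L$ slots without an event the rate is $\alpha$. From any nonempty state, the mean time to the next event is thus at most $L+1/\alpha\le2/\alpha$. The probability that this event includes an arrival is at most $2p/\alpha=\kappa/8$.

If $Y>m$, then at least $m$ of the first $2m-1$ events include arrivals. Hence $\Pr(Y>m)\le(\kappa/2)^m$, and

$$EZ\le EY-1\le\kappa,\qquad E[Y;Y>m]\le\kappa^m\quad(m\ge2). \tag{3.3}$$

The renewal reward theorem gives $K_\theta/p=EZ/EY$.

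For (i), let $A=E[Z;Y\le N]$ and $B=E[Y-1;Y\le N]$. A busy period with at most $N$ customers has at most $NL$ timely slots. Its probability is a polynomial in $z$ of degree at most $NL$. The convergent sums $A$ and $B$ are therefore polynomials with the same degree bound. By (3.3), $A/(1+B)$ is within $2\kappa^N$ of $EZ/EY$. It is within $\kappa^N$ of $P=A\sum_{j<N}(-B)^j$.

The first event of a busy period is an arrival without a completion with probability

$$\frac{p(1-\alpha)}{\alpha+p-\alpha p}=\frac{p(1-\alpha)}{\alpha}(1+O(\kappa)). \tag{3.4}$$

For $Y=2$ and $Z=1$, this must be followed by $L-1$ slots without a completion, and by no further arrivals. Excluding those arrivals contributes a factor $1+O(\kappa)$. Now (3.3) with $m=2$ gives (ii).

For (iii), apply Lemma 2.2. Given the event in (3.4), a specified script is followed with probability $p^{N-2}(1+O(Np))$. After an accepting script, with probability $1-O(N\kappa+\alpha L)$ there is no further arrival in the busy period and no completion within $L$ slots of the first lateness. Then $Z=r$. Also, $Z\le r$ whenever $Y\le N$. Summing over accepting scripts and using (3.3) with $m=N$ gives (3.2). ■

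## 4. PRESCRIBING THE CONSTRAINED OPTIMAL POLICY

An optimal rate depends on the state through one number, the marginal value of a completion. We make this number reveal the signature. Lateness will be priced just above the cost of fast service. The server then gives up on the present line once its head is late, so the marginal value reflects the length of the line as well as the ages at its head.

Start in a timely state $x$, allow no arrivals, and make independent service trials with failure probability $\varepsilon$. Define the slacks

$$s_i=L-u_i-i,\qquad 0\le s_1\le\dots\le s_n.$$

Customer $i$ is late if and only if more than $s_i$ failures precede the $i$th success. Let $R=n-i+1$ if $i$ is the first late customer, and $R=0$ if nobody is late. The *score* of $x$ is

$$\Gamma(x)=E[R\mid\text{first trial fails}]-E[R\mid\text{first trial succeeds}]. \tag{4.1}$$

It can be computed in polynomial time by recursion on the numbers of trials and successes. We have $|\Gamma(x)|\le L$ and $\Gamma((1))=\varepsilon^{L-2}$. Put $\delta=\varepsilon^{2L}$.

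LEMMA 4.1: *In polynomial time one can compute rationals $0=\sigma_1<\dots<\sigma_M\le L+1$ and numbers $\bar a_j\in\{0,1\}$ with the following properties. Let $\sigma_{M+1}=\infty$, and let $\mathcal X_j$ be the set of timely states with $\sigma_j<\Gamma(x)<\sigma_{j+1}$.*

(i) *The test policy uses rate $\bar a_j$ throughout $\mathcal X_j$.*

(ii) *We have $\sigma_2=(1-\delta/2)\varepsilon^{L-2}$, $\sigma_3=(1+\delta/2)\varepsilon^{L-2}$, and $\sigma_4\ge\frac32\varepsilon^{L-2}$.*

(iii) *Every timely state other than $(1)$ has score greater than $\sigma_3$ and at distance at least $\varepsilon^L/2$ from each $\sigma_j$.*

PROOF: The first $L-1$ trials determine $R$. So $\Gamma(x)$ is a polynomial in $\varepsilon$ of degree at most $L-2$, with integer coefficients whose absolute values sum to at most $L3^L$. At $\varepsilon=8^{-L}$, every score is an integer multiple of $\varepsilon^{L-2}$. Moreover, the lowest-order coefficient at which two scores differ decides which is larger.

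Let $F_i$ be the event that $i$ is the first late customer. It depends only on $s_1,\dots,s_i$, and it requires $s_i+1$ failures. Its contribution to (4.1) is

$$(n-i+1)\bigl(c_i\varepsilon^{s_i}+\text{higher powers of }\varepsilon\bigr).$$

Here $c_i$ counts the sequences of $s_i+1$ failures and $i-1$ successes that begin with a failure and produce $F_i$. We have $c_1=1$. If $s_1\ge1$, then every $c_i$ is positive: take one failure, then $i-1$ successes, then $s_i$ failures. If $s_2=s_1\ge1$, then $c_2=s_1$. This yields two facts.

(a) The leading term of $\Gamma(x)$ is a positive multiple of $\varepsilon^{s_1}$. Its coefficient is $n$ if $n=1$ or $s_2>s_1$. It is at least $s_1+2$ if $s_2=s_1\ge1$.

(b) Among states with the same $n$ and with $s_1\ge1$, the score increases strictly in the lexicographic order of $(u_1,\dots,u_n)$. Indeed, if $x$ and $x'$ first differ at $i$ and $s_i<s_i'$, then the earlier contributions cancel. The lowest remaining power in $\Gamma(x)-\Gamma(x')$ is $\varepsilon^{s_i}$, with a positive coefficient.

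A *cell* is the set of timely states with a given signature. The states of $W$ that do not satisfy (W3) form a union of cells. These can be listed in polynomial time, since $\ell=O(\log v)$. In each of them $n\le r+1\le s_1$, and either $n=1$ or $s_2>s_1$.

Consider a state outside such a cell. If its leading term differs from the common leading term $n\varepsilon^{s_1}$ of the cell, its score lies strictly on one side of all scores in the cell. If the leading terms agree, then (a) and $n\le s_1$ show that it has the same $n$. Fact (b) then gives the same conclusion. Thus each listed cell is exactly the set of timely states whose scores lie in an interval. By (b), the endpoints are found by making the customers beyond the signature as young, or as old, as possible.

Condition (W3) is equivalent to $s_1\le r$. By (a), the score is at least $3\varepsilon^r/4$ when (W3) holds and at most $\varepsilon^r/4$ otherwise. Also by (a), every score other than $\Gamma((1))$ is at least $2\varepsilon^{L-2}$.

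Take as thresholds $0$, the numbers $\sigma_2$ and $\sigma_3$ in (ii), and $\varepsilon^r/2$. For each listed cell other than $\{(1)\}$, add its least score minus $\varepsilon^L/2$ and its greatest score plus $\varepsilon^L/2$. Set $\bar a_j=0$ if $j=2$, or if $(\sigma_j,\sigma_{j+1})$ lies above $\varepsilon^r/2$ or between the two thresholds of a listed cell. Set $\bar a_j=1$ otherwise. ■

We now define instances of COP. Let $p\le\alpha^3$ and $a_0=\alpha$, and take any rates $a_1<\dots<a_M$ within $\alpha$ of $1-\varepsilon$. With $\mu=1/(4L)$, set

$$C(a_0)=\alpha^2,\qquad C(a_j)=C(a_{j-1})+(1+\mu\sigma_j)(a_j-a_{j-1}). \tag{4.2}$$

Then $C(a)\le2a$ for every rate, and $C(a_j)=1-\varepsilon+O(\alpha)$ for $j\ge1$. The expression $C(a)-a\Delta$ has the unique minimizer $a_0$ when $\Delta<1$. For $j\ge1$, it is minimized by $a_j$ exactly when

$$\sigma_j\le(\Delta-1)/\mu\le\sigma_{j+1}. \tag{4.3}$$

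Let $J(\lambda)=\inf_\theta(G_\theta+\lambda K_\theta)$, and call a policy attaining this infimum *$\lambda$-optimal*.

LEMMA 4.2: *Let $\lambda=1+\mu(1+\xi)$, where $|\xi|\le\delta$. There is a function $\Delta$ on the nonempty states such that*

$$\Delta(x)=1+\mu(1+\xi)\Gamma(x)+O(L^2\alpha)\quad\text{for timely }x, \tag{4.4}$$

*and $\Delta(x)<1$ otherwise. A randomized stationary policy is $\lambda$-optimal if and only if, in every nonempty state $x$, it uses only minimizers of $C(a)-a\Delta(x)$.*

PROOF: Let $\mathcal E$ be the finite set of policies in $\mathcal P$ whose rates in timely states belong to $\{a_1,\dots,a_M\}$. Fix $\theta\in\mathcal E$ and put $J=G_\theta+\lambda K_\theta$. Completions occur at rate $p$, so $J\le4p$.

Let $h(x)$ be the expected sum of $C+\lambda D-J$ until the system empties, with $h(*)=0$. This function solves the Poisson equation for $\theta$. Define

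$$\Delta(x)=E_x[h(X_1)\mid\text{no completion}]-E_x[h(X_1)\mid\text{completion}].$$

We estimate $\Delta$ in three steps.

*Step 1: An ideal system.* Suppose there are no arrivals, that the rate and its cost are both $1-\varepsilon$ in timely states, and that both are 0 elsewhere. Let $V_0$ be the expected total of $C+\lambda D$, and let $\nu(x)$ count the waiting customers of age at most $L$. Outside the timely states, $V_0=\lambda\nu$. From a timely state, the expected service cost equals the expected number of completions, which is $n-ER$. Hence

$$V_0(x)=n+(\lambda-1)ER.$$

Let $x^f$ and $x^s$ be the successors of $x$ after a failure and a success, with no arrival. For timely $x$,

$$V_0(x^f)-V_0(x^s)=1+(\lambda-1)\Gamma(x). \tag{4.5}$$

For $x=\varnothing$ the difference is 0. If $u_1\ge L$, then $\nu(x^f)=\nu(x^s)\le L$ and $V_0(x^s)\ge\nu(x^s)$. The difference is then at most $(\lambda-1)L\le1/2$.

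*Step 2: The actual rates.* Let $V(x)$ be the expected total of $C+\lambda D$ under $\theta$ with no arrivals. Couple this system to the ideal one for $L$ slots. They separate with probability at most $L\alpha$. Until then their costs differ by $O(\alpha)$ per slot, and each pays $O(L)$ in these slots altogether. Afterward the only expected cost is $\alpha$ per remaining customer. Thus

$$V(x)=V_0(x)+O(L^2\alpha)=O(L),\qquad n\le2L+1. \tag{4.6}$$

If $n\ge2L$, then every customer counted by $\nu$ has at least $L$ waiting customers ahead of it. All of them will be late and no timely state will occur. So

$$V(x)=\lambda\nu(x)+\alpha|x|,\qquad n\ge2L. \tag{4.7}$$

*Step 3: Arrivals.* Put

$$h_0(x)=V(x)+\varphi|x|,\qquad \varphi=\frac{(\lambda+\alpha)p-J}{\alpha-p}=O(p/\alpha).$$

Consider the residual $C+\lambda D-J+E_xh_0(X_1)-h_0(x)$ under $\theta$. If $n>2L$, then $\nu$ has drift $p-D$ and $|x|$ has drift $p-\alpha$. By (4.7), the residual is 0. In the other states it is $-J+O(pL)+O(|\varphi|)=O(p/\alpha)$.

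From the first visit to $\{n\le2L\}$, the mean time to empty is at most $(2L+1)/(\alpha-p)$. The function $h_0$ has bounded increments, so summing the residuals until the system empties gives

$$h=h_0+O(Lp/\alpha^2)=h_0+O(L\alpha)$$

uniformly in the state. It follows that $\Delta(x)=V_0(x^f)-V_0(x^s)+O(L^2\alpha)$ for $n\le2L$, and $\Delta(x)=O(L\alpha)$ for $n>2L$. This proves the stated estimates for every $\theta\in\mathcal E$.

In particular, $\Delta>1$ on timely states, because $\Gamma\ge\varepsilon^{L-2}$. Any policy $\theta'$ that selects a minimizer of $C(a)-a\Delta(x)$ in each state therefore belongs to $\mathcal E$.

Now choose $\theta\in\mathcal E$ with the least $J$. Under $\theta'$, the quantity $C+\lambda D-J+E_xh(X_1)-h(x)$ is nonpositive in every state. Its stationary mean is $G_{\theta'}+\lambda K_{\theta'}-J\ge0$. Every randomized stationary policy induces an irreducible positive recurrent chain with finite mean queue length, so this quantity vanishes everywhere. Hence $(J,h)$ solves the average cost optimality equation.

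The function $h$ grows at most linearly in $|x|$, and $E|X_t|$ is bounded under every policy. Summing the optimality inequalities shows that $J=J(\lambda)$. Taking stationary means shows that a randomized stationary policy attains $J$ exactly when all its rates are minimizers. ■

For $j=1,2,3$, let $e_j\in\mathcal P$ use rate $a_j$ in state $(1)$ and rate $a_i$ on $\mathcal X_i$ for $i\ge3$. Write $G_j$ and $K_j$ for its average costs. Note that $e_2$ uses $a_i$ on $\mathcal X_i$ for every $i$.

PROPOSITION 4.3: *We have $K_3<K_2<K_1$, and the following hold.*

(i) *The function $G(K)$ is linear on $[K_3,K_2]$ and on $[K_2,K_1]$. The slopes lie in $[-2,-1]$ and differ by at least $\mu\delta/2$.*

(ii) *For $K\in(K_3,K_1)$, exactly one randomized stationary policy solves COP. It uses $a_3$ with positive probability in state $(1)$ if and only if $K<K_2$.*

PROOF: In timely states, $(\Delta(x)-1)/\mu=(1+\xi)\Gamma(x)+O(L^3\alpha)$. This differs from $\Gamma(x)$ by less than $\varepsilon^L/2$. By (4.3) and Lemma 4.1, the minimizer in each state other than $(1)$ is unique and agrees with the $e_j$.

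In state $(1)$, the error $O(L^3\alpha)$ is less than $\delta\varepsilon^{L-2}/4$. The unique minimizer is thus $a_1$ for $\xi=-\delta$, $a_2$ for $|\xi|\le\delta/4$, and $a_3$ for $\xi=\delta$. Only $a_2$ and $a_3$ can be minimizers for $\xi\ge0$, and only $a_1$ and $a_2$ for $\xi\le0$.

Consequently $G_2+\lambda K_2<G_3+\lambda K_3$ at $\xi=\delta/4$, and the reverse holds at $\xi=\delta$. So $K_3<K_2$, and the two lines cross at an intermediate multiplier $\gamma$. One of $e_2,e_3$ is $\gamma$-optimal, hence both are. The $\gamma$-optimal randomized stationary policies are exactly those that randomize between them in state $(1)$.

By regeneration at $(1)$, the average $D$ cost of such a policy is a ratio of affine functions of the randomization probability. It moves continuously and strictly monotonically from $K_2$ to $K_3$. Given $K\in[K_3,K_2]$, exactly one of these policies has $K_\theta=K$, and its service cost is $J(\gamma)-\gamma K$. Every feasible policy has service cost at least this large. Equality forces it to be $\gamma$-optimal with $K_\theta=K$.

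The same argument applies to $e_1$ and $e_2$, whose lines cross at some $\xi\in(-\delta,-\delta/4)$. Both assertions follow. ■

## 5. HARDNESS OF COP

Computing $\#\Phi$ is #P-complete [18]. The *exponential time hypothesis* (ETH) [8] asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{cv})$. We can now prove the main result.

THEOREM 5.1: *Fix $\rho\in(0,1)$ and consider instances satisfying Assumption (S), encoded as in Definition 1.1.*

(i) *VALUE and ACTION are #P-hard under polynomial-time Turing reductions.*

(ii) *If ETH holds, there is $c>0$ such that neither problem can be solved in time $2^{cL}$ times a polynomial in the input length.*

PROOF: Given $\Phi$, carry out Lemmas 2.1 and 4.1. Set

$$d=N^2L,\qquad \zeta=\frac{\alpha}{8Md},\qquad p=\zeta^{d+1}\left(\frac{\alpha}{16}\right)^N, \tag{5.1}$$

$$a_j(z)=(1-z)\left(1-\varepsilon+\frac{j\alpha}{2M}\right)+z\bar a_j,\qquad 1\le j\le M. \tag{5.2}$$

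For $0\le z\le1$, let $\theta_z\in\mathcal P$ use rate $a_j(z)$ on $\mathcal X_j$. Then $\theta_1$ is the test policy.

Fix $z\in\{0,\zeta,\dots,d\zeta\}$. The rates (5.2) are within $\alpha$ of $1-\varepsilon$ and increase by at least $\alpha/(4M)$ at each step. With the costs (4.2), they define an instance of Section 4 in which $e_2=\theta_z$. Its description has length polynomial in $v$. We show that either problem allows us to compute $K_2$ to any polynomial number of digits.

Let $\widehat K_j$ be $p$ times the main term in (3.1) for $e_j$. These numbers are computable in polynomial time. Both $\widehat K_1-\widehat K_2$ and $\widehat K_2-\widehat K_3$ are at least

$$\omega=\frac{p^2(\varepsilon/2)^L}{8M}.$$

Since $p\le\alpha^4/(8M)$, we have $|K_j-\widehat K_j|=O(p^3/\alpha^2)\le\omega/10$. Therefore

$$K_3<\widehat K_2-\frac\omega2<\widehat K_2-\frac\omega4<K_2<\widehat K_2+\frac\omega4<\widehat K_2+\frac\omega2<K_1. \tag{5.3}$$

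Every constraint in $(K_3,K_1)$ satisfies Assumption (S), because $K_3\ge K_{\min}$ and $p/a_0\le\alpha^2\le\rho$.

Given an algorithm for ACTION, bisect the interval $[\widehat K_2-\omega/2,\widehat K_2+\omega/2]$ using Proposition 4.3(ii). Given an algorithm for VALUE, evaluate $G$ at the four known points in (5.3). By Proposition 4.3(i), these values determine two lines that meet at $K_2$. The spacing of the points and the difference of the slopes are at least $2^{-v^{O(1)}}$, so polynomial precision suffices.

In either case, compute $K_{\theta_z}/p$ to within $\kappa^N$ at all $d+1$ nodes. The results are within $4\kappa^N$ of the polynomial $P$ of Lemma 3.1(i). Interpolate them, and let $\widehat P$ be the value of the interpolant at $z=1$. Each Lagrange basis polynomial has absolute value at most $\zeta^{-d}$ there. By (5.1),

$$\left|\widehat P-K_{\theta_1}/p\right|\le\bigl(4(d+1)\zeta^{-d}+3\bigr)\kappa^N=O(\alpha p^{N-1}).$$

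Lemma 3.1(iii) now gives

$$\frac{\alpha\widehat P}{rp^{N-1}}=\#\Phi\,\bigl(1+O(\alpha L+N\kappa)\bigr)+O(\alpha^2).$$

Since $\#\Phi\le2^L$, the nearest integer to the left side is $\#\Phi$. This proves (i).

The reduction makes $v^{O(1)}$ queries of length $v^{O(1)}$, all with $L=O(v)$. An algorithm as in (ii) would therefore count satisfying assignments in time $2^{O(cv)}v^{O(1)}$. For small $c$ this contradicts ETH. ■

## 6. VALUE ITERATION AT ARRIVAL EPOCHS

We return to an arbitrary instance satisfying Assumption (S). Constants may now depend on $\rho$. Scale the costs so that $\max_aC(a)/a=1$. Then $G_\theta,K_\theta\le p$ for all policies, and we may assume $K\le p$.

Observe the system at the beginning of each slot that follows an arrival. Let $i\ge1$ be the number present, and let $y\in\{0,1\}^L$ record the arrivals in the last $L$ slots. The pair $(y,i)$ determines the state.

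A *plan* $\pi$ chooses rates until the next arrival, on the basis of the elapsed time and the completions so far. Let $Q_t$ be the number remaining after $t$ slots when the plan is run without arrivals. The next arrival occurs in slot $T$, where $T$ is geometric with parameter $p$ and independent of $(Q_t)$. The next pair is $(y^T,Q_T+1)$. The updated record $y^t$ is the same for all $t\ge L$.

Fix $\lambda,g\ge0$. Let $c_\pi(y,i)\le(1+\lambda)i$ be the expected total of $C+\lambda D$ over these $T$ slots. Define

$$(\mathcal TH)(y,i)=\min_\pi\left\{c_\pi(y,i)-g+E_\pi[H(y^T,Q_T+1);\,Q_T\ge1]\right\}. \tag{6.1}$$

Put

$$\chi=\frac2{1+\rho}>1,\qquad \beta=\frac{4\rho}{(1+\rho)^2}<1,\qquad \|H\|=\sup_{y,i}\chi^{-i}|H(y,i)|.$$

A *cycle* runs from one observation with $i=1$ to the next.

LEMMA 6.1: *Every plan satisfies*

$$E_\pi[\chi^{Q_T+1};\,Q_T\ge1]\le\beta\chi^i. \tag{6.2}$$

*Hence $\mathcal T$ is a $\beta$-contraction, and its fixed point $H$ has $\|H\|=O(1+\lambda+g)$. The number $\psi(\lambda,g)=H(y,1)$ does not depend on $y$. As a function of $g$, it decreases with slope at most $-1$ and vanishes at $J(\lambda)/p$.*

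PROOF: Until the system empties, its completions dominate Bernoulli trials of probability $a_0$. The left side of (6.2) is therefore at most

$$\chi^{i+1}E\bigl(1-a_0(1-\chi^{-1})\bigr)^T\le\frac{p\chi^{i+1}}{p+a_0(1-\rho)/2}\le\beta\chi^i.$$

The contraction property and the norm bound follow. Iterating (6.2) shows that the number $Y$ of customers in a cycle satisfies $\Pr(Y>j)\le\beta^j$ under every policy.

Iterating (6.1) shows that $\psi$ is the least expected *net cost* of a cycle, meaning its total of $C+\lambda D$ minus $gY$. This does not involve $y$. Since $1\le EY\le1/(1-\beta)$, it is continuous in $g$ and has slope at most $-1$.

At the zero of $\psi$, each cycle of each policy has nonnegative conditional expected net cost, and the minimizing plans give 0. Sum over the cycles begun in the first $t$ slots. The unfinished part of the last cycle has bounded expected cost and size, by domination by the queue with rate $a_0$. Dividing by $t$ gives $J(\lambda)=pg$. ■

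The following form of (6.1) is convenient for computation. Put $T'=\min\{T,L+1\}$. Given an array $X[t,k]$, with $1\le t\le L+1$ and $k\ge1$, extend it by

$$\widetilde X[t,k]=\begin{cases}X[t,k],&t\le L,\\ p(1-p)^{t-L-1}X[L+1,k],&t>L,\end{cases}$$

and $\widetilde X[t,0]=0$. Let

$$\Lambda_\pi(X)=E_\pi\sum_{t\ge1}\widetilde X[t,Q_t].$$

The expectation in (6.1) is $\Lambda_\pi(X_H)$, where $X_H[t,k]=\Pr(T'=t)H(y^t,k+1)$.

For any array $X$, minimizing $c_\pi+\Lambda_\pi(X)$ is a dynamic program in $(t,k)$. After slot $L$ it is a stationary problem with discount factor $1-p$, in which $k$ stays fixed or falls by one. This part is solved in one pass through $k=1,2,\dots$. Backward induction handles the first $L$ slots. The minima and minimizing plans for all initial counts up to $i$ are thus found in $O(LMi)$ operations.

THEOREM 6.2: *For fixed $\rho<1$ and under Assumption (S), VALUE can be solved in time $2^L$ times a polynomial in the input length.*

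PROOF: Starting from 0, $m$ iterations of $\mathcal T$ give $\psi(\lambda,g)$ with error $O((1+\lambda+g)\beta^m)$. They involve at most $2^L$ records and counts up to $m+1$. By contraction, we may round to polynomially many digits after each iteration. Bisection over $g\in[0,1+\lambda]$ then computes $J(\lambda)$ to any polynomial number of digits.

Policies can be mixed at time 0, so $G$ is convex on $[K_{\min},\infty)$. It is nonincreasing and takes values in $[0,p]$. Also, $J(\lambda)=\inf_{K'}\{G(K')+\lambda K'\}$. Taking a supporting line at $K$ gives

$$G(K)=\max\left\{J(\lambda)-\lambda K:\ 0\le\lambda\le\frac p{K-K_{\min}}\right\}.$$

The upper limit has polynomially many digits. The function being maximized is concave and 1-Lipschitz, so we may use trisection. By concavity, an evaluation error of at most $\tau$ loses at most $2\tau$ in the maximum at each step. Polynomially many evaluations at polynomial precision suffice. ■

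## 7. APPROXIMATE SOLUTION OF COP IN TIME LINEAR IN $L$

We now sample the records instead of listing them. An *operation* is an arithmetic operation, a comparison, or a draw of a Bernoulli or geometric variable.

Fix an integer $S\ge2$. Define random approximations $H_m$ to $H$, starting with $H_0=0$. To evaluate $H_m(y,\cdot)$, form the array

$$X_m=\sum_{l=1}^{m-1}S^{l-m}\sum_{j=1}^{S^{m-l}}X^{l,j},$$

$$X^{l,j}[t,k]=\mathbf 1\{T'_{l,j}=t\}\bigl(H_l(y^t,k+1)-H_{l-1}(y^t,k+1)\bigr). \tag{7.1}$$

Each pair $(l,j)$ uses a fresh copy $T'_{l,j}$ of $T'$ and two fresh recursive evaluations. Then set

$$H_m(y,i)=\min_\pi\{c_\pi(y,i)-g+\Lambda_\pi(X_m)\}. \tag{7.2}$$

LEMMA 7.1: *Let $\beta_1=(1+\beta)/2$. There is $S$, depending only on $\rho$, such that for all $y$, $i$, and $m\ge1$,*

$$\left(E\sup_\pi|\Lambda_\pi(X_m)-\Lambda_\pi(X_H)|^2\right)^{1/2}\le\|H\|\beta_1^m\chi^i. \tag{7.3}$$

*A minimizing plan in (7.2) is found in $O(LM(i+m)(4S)^m)$ operations.*

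PROOF: Let $d_m$ be the supremum over $(y,i)$ of $\chi^{-i}$ times the left side of (7.3), and put $d_0=\|H\|$. The $L^2$ error of $H_m(y,i)$ is at most $d_m\chi^i$. The expectations in (7.1) telescope, so $EX_m=X_{EH_{m-1}}$. By (6.2), this bias contributes at most $\beta d_{m-1}$ to $d_m$.

Since $Q_t$ is nonincreasing, it occupies each level during an interval of time. Partial sums of $\widetilde X$ are convex combinations of partial sums of $X$. Hence every array satisfies

$$\sup_\pi|\Lambda_\pi(X)|\le2\sum_{k=1}^i\max_t\Bigl|\sum_{s\le t}X[s,k]\Bigr|. \tag{7.4}$$

For independent and identically distributed pairs $(T_j,Z_j)$, we have

$$\Bigl\|\max_t\Bigl|\frac1n\sum_{j=1}^nZ_j\mathbf 1\{T_j\le t\}-E[Z_1;T_1\le t]\Bigr|\Bigr\|_2\le\frac{4\|Z_1\|_2}{\sqrt n}. \tag{7.5}$$

To see this, symmetrize with independent signs, at the cost of a factor 2. Then condition on the pairs, order them by $T_j$, and apply Doob's $L^2$ inequality to the signed partial sums.

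Apply (7.4) to $X_m-EX_m$, and (7.5) for each $l$ and $k$. We obtain

$$d_m\le\beta d_{m-1}+\frac{8\chi^2}{\chi-1}\sum_{l=1}^{m-1}S^{(l-m)/2}(d_l+d_{l-1}).$$

Choose $S$ so that

$$\frac{16\chi^2}{\chi-1}\sum_{j\ge1}(\beta_1\sqrt S)^{-j}\le\beta_1-\beta.$$

Induction then gives $d_m\le d_0\beta_1^m$.

The number $n_m$ of recursive calls satisfies $n_0=1$ and $n_m=1+\sum_{l=1}^{m-1}S^{m-l}(n_l+n_{l-1})$. Thus $n_m\le(4S)^m$. Each call involves counts at most $i+m$. ■

THEOREM 7.2: *For each $\rho<1$ there are a constant $c(\rho)$ and a randomized algorithm with the following property. Given an instance satisfying Assumption (S) and $\eta\in(0,1/2]$, it uses $O(LM\eta^{-c(\rho)})$ operations in expectation. With probability at least $1-\eta$, it returns a policy $\theta$ such that*

$$\frac{K_\theta}p\le\frac Kp+\eta,\qquad \frac{G_\theta}p\le\frac{G(K)}p+\eta\max_a\frac{C(a)}a. \tag{7.6}$$

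*The policy computes a plan after each arrival, using $O(LM\eta^{-c(\rho)})$ operations per customer on average.*

PROOF: Retain the cost normalization, and assume that $1/\eta$ is an integer. Let $\lambda\in[0,1/\eta]$ and $g\in[0,1+1/\eta]$ range over the multiples of $\eta$. For each pair, define a *grid policy* that draws a fresh $X_m$ after every arrival and follows a minimizing plan in (7.2).

By (7.3), the chosen plan exceeds the minimum in (6.1) by at most $2\|H\|\beta_1^m\chi^i$ in expectation. By (6.2), these losses total at most $2\|H\|\beta_1^m\chi/(1-\beta)$ over a cycle. Since $\|H\|=O(1/\eta)$, some $m=O(\log(1/\eta))$ makes this at most $\eta$. If $g\ge J(\lambda)/p$, then $\psi(\lambda,g)\le0$, and the renewal reward theorem gives

$$(G_\theta+\lambda K_\theta)/p\le g+\eta.$$

Now take any $\lambda\in[0,1/\eta]$. Round it down to a grid point $\lambda_0$, and round $J(\lambda_0)/p$ up to a grid point $g$. The resulting policy satisfies

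$$G_\theta+\lambda(K_\theta-K)\le J(\lambda)-\lambda K+3\eta p\le G(K)+3\eta p.$$

By the minimax theorem, some mixture of grid policies, drawn at time 0, satisfies this bound for all such $\lambda$ at once. Equivalently,

$$G_\theta+\eta^{-1}(K_\theta-K)^+\le G(K)+3\eta p. \tag{7.7}$$

To find a good mixture, simulate cycles of each grid policy. For each cycle, record $Y$ and the sums of the expected $C$ costs and expected $D$ costs of the plans used. The same backward induction computes these expected costs. Both sums are at most $Y^2$, so they have bounded variance. By Chebyshev's inequality, $\eta^{-O(1)}$ cycles estimate all the ratios $G_\theta/p$ and $K_\theta/p$ to within $\eta^2$, with probability at least $1-\eta$.

Simulating a plan takes $O(L+i)$ draws, because after slot $L$ its service times are geometric. The expected sum of the counts $i$ over a cycle is bounded by (6.2). Lemma 7.1 therefore gives the stated operation counts, both for simulation and for running the policy.

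Return a mixture minimizing the estimated left side of (7.7). It is enough to examine mixtures of two policies, since a minimum occurs on the boundary of the polygon of estimated cost pairs. The returned mixture satisfies (7.7) with 7 in place of 3. As $0\le G_\theta$ and $G(K)\le p$, this gives (7.6) with $8\eta$ in place of $\eta$. Rescaling $\eta$ completes the proof. ■

Theorems 5.1 and 7.2 are compatible because the hard instances encode a formula in events of extremely small probability. An additive tolerance allows such events to be ignored. The exponent $c(\rho)$ obtained here is large, and we make no claim about practical running times. Three questions remain open: whether COP stays hard with a fixed number of rates, whether Theorem 7.2 extends to lists containing an unstable rate, and whether its additive errors can be replaced by relative ones.
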